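# Design-Independent Linear Convergence of Inexact Proximal Gradient Methods for the Trace Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace Lasso is a main application of inexact proximal gradient methods. The rates of these methods depend on the Kurdyka-Łojasiewicz (KL) exponent and constant of the objective, and neither was known for the trace Lasso. For general trace norm problems the error bound behind linear convergence can fail, and even for the Lasso its constant can be arbitrarily bad. In this paper, we show that the least squares trace Lasso has neither defect. For every design $X$ with $N$ unit columns and $\|X\|_2^2\le L$, the objective grows quadratically around its minimizer. The worst-case constant is of order $\rho^3\min\{N,L^2\rho^2\}$, where $\rho$ is the ratio of the norm of the response to the regularization parameter, and this order is sharp in all three quantities. No rank, incoherence or strict complementarity condition is needed. It follows that the estimator is uniformly Lipschitz in the response, and that the basic and accelerated inexact methods converge linearly from the first iteration. Finally, for the non-convex robust trace Lasso, we prove linear convergence from every initial point, for every design and almost all data.

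## 1 Introduction

Regression with correlated features is often ill conditioned. To stabilize it, Grave, Obozinski and Bach (2011) put the design matrix $X\in\mathbb R^{l\times N}$ inside the regularizer. Their trace Lasso is the problem

$$
\min_{x\in\mathbb R^N} f(x)=g(x)+h(x),\qquad h(x)=\lambda\Omega(x),\qquad \Omega(x)=\|X\,\mathrm{Diag}(x)\|_*, \tag{1}
$$

where $\lambda>0$ and $\|\cdot\|_*$ is the trace norm. We consider the square loss and the non-convex correntropy induced loss:

$$
g(x)=\tfrac12\|Xx-y\|^2, \tag{2}
$$

$$
g(x)=\frac{\sigma^2}{2}\sum_{i=1}^l\Big(1-e^{-(y-Xx)_i^2/\sigma^2}\Big). \tag{3}
$$

Gu, Wang, Huo and Huang (2018) call (1) with (3) the robust trace Lasso. They solve it with an inexact proximal gradient method (IPG) and an accelerated version (AIPG). Their rate for AIPG assumes a KL inequality with an exponent $\theta$ and a constant $C$. The rate is linear if $\theta\ge\frac12$ and sublinear otherwise. They do not determine $\theta$ or $C$ for the trace Lasso. This suggests the following question.

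*What are the KL exponent and constant of the trace Lasso, and how badly can they depend on the design?*

Related problems give reasons for pessimism (Table 1). For the Lasso the exponent is $\frac12$, but the constant is unbounded already over designs with two unit columns. For trace norm regularization, the error bound that corresponds to $\theta=\frac12$ can fail without strict complementarity. In (1), however, the same matrix appears in the loss and in the regularizer. We show that this removes both difficulties.

**Table 1:** Representative results on quadratic growth for regularized least squares. (SC abbreviates strict complementarity.)

| Regularizer | Quadratic growth | Constant | Reference |
|---|---|---|---|
| Lasso, group Lasso | Always | Depends on the instance | Tseng (2010) |
| Trace norm | Under SC; can fail otherwise | Depends on the instance | Zhou and So (2017) |
| Trace Lasso | Only uniqueness is shown | None | Grave et al. (2011) |
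| Trace Lasso | Always | $\Theta(\rho^3\min\{N,L^2\rho^2\})$ in the worst case | This paper |

**Contributions.**

1. We prove an inequality for the $\varepsilon$-subdifferential of $\Omega$ that holds for every design (Theorem 1). It gives quadratic growth, the KL exponent $\frac12$ and Lipschitz stability, with explicit constants (Theorem 2).
2. We deduce a global linear rate for IPG and AIPG with the square loss (Theorem 3). For the robust trace Lasso we obtain linear convergence for every design and almost every $(y,\lambda)$ (Theorem 4).
3. We construct designs on which the growth constant and the rate of IPG are attained up to absolute factors (Theorem 5).

## 2 Related Works

The closest work is that of Grave et al. (2011). They prove that the trace Lasso has a unique minimizer when the loss is strongly convex in the predictions. Their idea is that $\Omega$ has curvature in the directions where the loss is flat. The result is qualitative and gives no modulus. Theorem 1 is a sharp quantitative form of their idea.

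Error bounds are a standard route to linear convergence (Luo and Tseng 1993; Tseng 2010). For convex problems they are equivalent to quadratic growth and to the KL exponent $\frac12$ (Bolte et al. 2017; Drusvyatskiy and Lewis 2018). Our steps from growth to rates follow these works, and the new part is the growth itself. Zhou and So (2017) and Cui, Ding and Zhao (2017) treat the trace norm and other spectral functions under regularity conditions such as strict complementarity.

Nghia (2024) characterizes Lipschitz stability of trace norm problems, using an explicit growth estimate for the trace norm. Cui, Hoheisel, Nghia and Sun (2024) characterize local Lipschitz stability for regularizers with $C^2$-cone reducible conjugates. These are conditions to be checked at a given solution, and they give no bound that is uniform over designs.

Schmidt, Le Roux and Bach (2011) prove sublinear rates for inexact proximal gradient methods on convex problems, and linear rates under strong convexity. The AIPG method of Gu et al. uses the monitor step of Li and Lin (2015). Xu, Li and Pong (2026) give a recent KL analysis with approximate subdifferentials, in which the exponent is again a hypothesis. Generic regularity is known for semialgebraic problems perturbed by an arbitrary linear term (Drusvyatskiy, Ioffe and Lewis 2016). Theorem 4 perturbs only the $l+1$ numbers $(y,\lambda)$, which may be far fewer than $N$.

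## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The entrywise product is $\circ$, and $[A,B]=AB-BA$.

**The design:** We use the normalization of Grave et al. throughout.

**Assumption 1.** The columns of $X$ have unit norm, and $\|X\|_2^2\le L$.

One can always take $L=N$, and necessarily $L\ge1$. Both losses have $L$-Lipschitz gradients. The norm $\Omega$ depends only on the absolute values of the coordinates, and

$$
\|x\|\le\Omega(x),\qquad \|x\|_1\le\sqrt L\,\Omega(x). \tag{4}
$$

These follow from $\|x\|=\|X\mathrm{Diag}(x)\|_F$ and $\|x\|_1=\langle X\mathrm{Diag}(\operatorname{sign}x),X\mathrm{Diag}(x)\rangle$.

**$\varepsilon$-subdifferential:** For convex $h$, the set $\partial_\varepsilon h(x)$ consists of all $p$ with $h(x')\ge h(x)+\langle p,x'-x\rangle-\varepsilon$ for every $x'$. Since $\Omega$ is a norm, $p\in\partial_\varepsilon\Omega(x)$ if and only if

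$$
\langle p,c\rangle\le\Omega(c)\ \text{ for all }c,\qquad \Omega(x)-\langle p,x\rangle\le\varepsilon. \tag{5}
$$

We put $\partial f=\nabla g+\partial h$ and call $x$ critical if $0\in\partial f(x)$.

**KL inequality:** In the convention of Gu et al., the $\varepsilon$-KL inequality at $\bar x$ with exponent $\theta$ and constant $C$ is

$$
C\,\big(f(x)-f(\bar x)\big)^{\theta-1}\operatorname{dist}\big(0,\nabla g(x)+\partial_\varepsilon h(x)\big)\ge1 \tag{6}
$$

for $x$ near $\bar x$ with $f(x)>f(\bar x)$. The usual KL inequality is the case $\varepsilon=0$.

## 4 Inexact Proximal Gradient Algorithms

Fix a stepsize $0<\gamma<1/L$. Let $\mathrm{Prox}^\varepsilon_{\gamma h}(w)$ be the set of points that minimize $\frac1{2\gamma}\|\cdot-w\|^2+h$ up to an additive error $\varepsilon$. We analyze IPG and AIPG together through the following scheme.

**Algorithm 1** (Monitored inexact proximal gradient scheme). Choose $x_0$. For $k=0,1,\dots$:

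1. Compute $v_{k+1}\in\mathrm{Prox}^{\varepsilon_k}_{\gamma h}(x_k-\gamma\nabla g(x_k))$.
2. Choose any $x_{k+1}$ with $f(x_{k+1})\le f(v_{k+1})$.

IPG takes $x_{k+1}=v_{k+1}$. AIPG takes the better of $v_{k+1}$ and an inexact proximal gradient step from an extrapolated point. We allow both relative and absolute errors:

$$
\varepsilon_k\le\alpha\|v_{k+1}-x_k\|^2+\eta_k,\qquad \alpha,\eta_k\ge0,\qquad \mu:=\frac1{2\gamma}-\frac L2-\alpha\ge0. \tag{7}
$$

With $\eta_k=0$, this includes the error rule in Theorem 3 of Gu et al.

## 5 Convergence Analysis

We first state the inequality on which the analysis rests. We then apply it to the square loss and to the correntropy induced loss. All proofs are in the Appendix. We have not optimized the numerical constants.

### 5.1 Growth of the Trace Lasso

**Theorem 1.** *Let $x,x'\in\mathbb R^N$ and $r\in\mathbb R^l$ satisfy $X^Tr\in\partial_\varepsilon\Omega(x)\cap\partial_{\varepsilon'}\Omega(x')$. Put $R=\Omega(x)+\Omega(x')$ and $s=\min\{N,L^2\|r\|^2\}$. Then*

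$$
\Omega(x-x')^2\le\max\Big\{64\,\|r\|^2\|X(x-x')\|^2,\ \ 10^7\big(1+s\|r\|\big)R\,(\varepsilon+\varepsilon')\Big\}. \tag{8}
$$

**Remark 1.** If the loss is a smooth function of $Xx$, the subgradient of $\Omega$ that certifies a critical point has the form $X^Tr$. Theorem 1 says that two vectors are close if they nearly share such a subgradient and have nearly the same predictions. The small singular values of $X$ do not appear.

For $\rho\ge1$, define

$$
\kappa=\rho^3\min\{N,L^2\rho^2\},\qquad K=2\cdot10^7\,\kappa .
$$

**Theorem 2.** *Let $g$ be the square loss and let $\rho\ge\max\{1,\|y\|/\lambda\}$. Then $f$ has a unique minimizer $x^*=x^*(X,y)$, with value $f^*$, and the following hold.*

1. *If $\Omega(x)\le\lambda\rho^2/2$, and in particular if $f(x)\le f(0)$, then*
$$
\|x-x^*\|^2\le\Omega(x-x^*)^2\le K\big(f(x)-f^*\big). \tag{9}
$$
2. *For the same $x$ and every $\varepsilon\ge0$,*
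$$
f(x)-f^*\le K\operatorname{dist}\big(0,\nabla g(x)+\partial_\varepsilon h(x)\big)^2+2\varepsilon. \tag{10}
$$
3. *If $\|y'\|\le\lambda\rho$, then $\Omega\big(x^*(X,y)-x^*(X,y')\big)\le\sqrt K\,\|y-y'\|$.*
4. *If $X'$ has unit columns and $\delta=\|X-X'\|_F\le1/\rho$, then $\|x^*(X,y)-x^*(X',y)\|^2\le13K\lambda^2\rho^3\delta$.*

**Remark 2.** By (10), inequality (6) holds with $\theta=\frac12$ and $C=\sqrt{2K}$ whenever $\varepsilon\le(f(x)-f^*)/4$. Some restriction on $\varepsilon$ is necessary. For $X=1$, $y=2$, $\lambda=1$ and a fixed $\varepsilon>0$, the distance in (6) vanishes at all points slightly to the right of $x^*=1$. We therefore derive the rates below directly from (9).

### 5.2 Convergence Rates for the Square Loss

**Theorem 3.** *In the setting of Theorem 2, run Algorithm 1 under (7). Suppose that $f(x_0)+\sum_k\eta_k\le\lambda^2\rho^2/2$. Then for every $k\ge0$,*

$$
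f(x_{k+1})-f^*\le\Big(1-\frac{\gamma}{2K}\Big)\big(f(x_k)-f^*\big)+\eta_k,\qquad \|x_k-x^*\|^2\le K\big(f(x_k)-f^*\big).
$$

**Remark 3.** Take $x_0=0$, $\eta_k=0$, $\gamma=1/(2L)$ and $\rho=\max\{1,\|y\|/\lambda\}$. Then IPG and AIPG reduce the objective gap to a fraction $\epsilon$ of its initial value in

$$
O\big(\min\{NL\rho^3,\ L^3\rho^5\}\log(1/\epsilon)\big)
$$

iterations. The second bound involves neither $N$ nor $l$. These are counts of outer iterations, and they do not depend on how the inexact proximal points are computed.

### 5.3 Convergence Rates for the Robust Trace Lasso

**Theorem 4.** *Fix $X$ and $\sigma>0$, and let $g$ be the loss (3). For Lebesgue almost every $(y,\lambda)\in\mathbb R^l\times(0,\infty)$, the following hold.*

1. *The set $\mathcal S$ of critical points of $f$ is finite. For each $\bar x\in\mathcal S$ there is $C$ such that, for $x$ near $\bar x$,*
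$$
\|x-\bar x\|\le C\operatorname{dist}(0,\partial f(x)),\qquad f(x)-f(\bar x)\le C\operatorname{dist}(0,\partial f(x))^2. \tag{11}
$$
2. *Run Algorithm 1 from any $x_0$ under (7), with $\eta_k=0$ and $\mu>0$. Then $f(x_k)$ converges to a critical value $f_\infty$, and both $f(x_k)-f_\infty$ and $\operatorname{dist}(x_k,\mathcal S)$ are $O(q^k)$ for some $q<1$. For IPG, the iterates converge linearly to a critical point.*

**Remark 4.** Theorem 4 gives the KL exponent $\frac12$ for every design, including rank deficient designs and designs with repeated columns. Unlike in Theorem 3, the constants here depend on the instance.

## 6 Examples

We give three explicit examples that mark the limits of the results above.

### 6.1 Worst-Case Designs

**Theorem 5.** *Let $4\le L\le N$ and $\rho\ge2$, and take the square loss with $\lambda=1$. There are a design with at most $N$ columns satisfying Assumption 1, a response with $\|y\|=\rho$, and points $x_0\ne x^*$ arbitrarily close to $x^*$ with $f(x_0)\le f(0)$, such that the following hold.*

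1. *$\|x_0-x^*\|^2\ge\dfrac{\kappa}{2000}\big(f(x_0)-f^*\big)$.*
2. *Run IPG from $x_0$ under (7), with $\eta_k=0$ and $\mu>0$. If $q\in(0,1)$ and $f(x_k)-f^*\le q^k(f(x_0)-f^*)$ for all $k$, then $1-q\le8000/(\mu\kappa)$.*

**Remark 5.** By part 1, the constant in (9) is optimal up to an absolute factor, even locally. For $\gamma=1/(2L)$ and $\alpha\le L/4$ we have $\mu\ge L/4$. Theorems 3 and 5 then show that the worst-case contraction factor of IPG is $1-\Theta(1/(L\kappa))$. We do not claim a matching lower bound for AIPG.

### 6.2 Lasso

Replace $X$ by the identity inside the regularizer, so that $h=\|\cdot\|_1$ for $\lambda=1$. Take the two columns $(\cos\vartheta,\pm\sin\vartheta)$ with $0<\vartheta<\pi/3$, and let $y=(2,0)$. The minimizer is unique and has equal positive coordinates. For small $t$, moving from it by $(t,-t)$ increases the objective by $2t^2\sin^2\vartheta$. The growth constant is therefore at least $1/\sin^2\vartheta$, while $N=L=\rho=2$. So Theorem 2 relies on having the same matrix in both terms of (1).

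### 6.3 Exceptional Data for the Robust Trace Lasso

Put $\psi(t)=te^{-t^2/\sigma^2}$ and $t_0=\sigma/\sqrt2$. Take $X=1$, $\lambda=\psi(t_0)$ and $y>t_0$. For $x>0$ we have $f'(x)=\psi(t_0)-\psi(y-x)$, which has a double zero at $\bar x=y-t_0$. Both inequalities in (11) fail there. Thus "almost every" cannot be replaced by "every" in Theorem 4.

## 7 Conclusion

The least squares trace Lasso has KL exponent $\frac12$ for every design, and its worst-case growth constant is of order $\rho^3\min\{N,L^2\rho^2\}$. This quantifies the stability for which the regularizer was introduced. It also gives inexact proximal gradient methods a global linear rate, which is of the optimal order for IPG. For the non-convex robust model, linear convergence holds for every design and almost all data.

## Appendix

### A.1 Two Lemmas

The first lemma says that if the trace norm of $TV$ is close to its trace, then $V$ nearly commutes with $T^{1/2}$. Up to normalization, its left side is the skew information of Wigner and Yanase (1963), and the quantity $J$ in its proof is the quantum Fisher information. The comparison between these two is known (Luo 2004).

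**Lemma 1.** *Let $T$ be positive semidefinite, and let $V$ be symmetric with $\|V\|_2\le1$. Then*

$$
\|[T^{1/2},V]\|_F^2\le4\big(\|TV\|_*-\operatorname{tr}(TV)\big).
$$

*Proof.* Put $\Delta=\|TV\|_*-\operatorname{tr}(TV)$. Write $TV=PQ$ with $Q$ orthogonal and $P=(TV^2T)^{1/2}$. The square root is operator monotone, so $P\preceq T$. Also

$$
\|P^{1/2}(Q-I)\|_F^2=2\operatorname{tr}P-2\operatorname{tr}(PQ)=2\Delta .
$$

For skew-symmetric $Z$ we have $\operatorname{tr}(ZP)=0$. The Cauchy-Schwarz inequality gives

$$
\big(\operatorname{tr}(ZTV)\big)^2=\big(\operatorname{tr}(ZP(Q-I))\big)^2\le2\Delta\operatorname{tr}(ZPZ^T)\le2\Delta\operatorname{tr}(ZTZ^T).
$$

Work in an orthonormal eigenbasis of $T$, with eigenvalues $t_i$. With the convention $0/0=0$, set

$$
Z_{ji}=\frac{t_i-t_j}{t_i+t_j}V_{ij},\qquad J=\sum_{i,j}\frac{(t_i-t_j)^2}{t_i+t_j}V_{ij}^2 .
$$

Symmetrizing in $i,j$ gives $\operatorname{tr}(ZTV)=\operatorname{tr}(ZTZ^T)=J/2$. Hence $J\le4\Delta$. Finally,

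$$
\|[T^{1/2},V]\|_F^2=\sum_{i,j}(\sqrt{t_i}-\sqrt{t_j})^2V_{ij}^2\le J,
$$

because $(\sqrt{t_i}+\sqrt{t_j})^2\ge t_i+t_j$. ∎

The second lemma is the standard descent estimate.

**Lemma 2.** *Define $Q_k(x)=g(x_k)+\langle\nabla g(x_k),x-x_k\rangle+\frac1{2\gamma}\|x-x_k\|^2+h(x)$. Under (7), for every $x$,*

$$
f(x_{k+1})\le Q_k(x)-\mu\|v_{k+1}-x_k\|^2+\eta_k .
$$

*In particular, $f(x_{k+1})\le f(x_k)-\mu\|v_{k+1}-x_k\|^2+\eta_k$.*

*Proof.* Since $\nabla g$ is $L$-Lipschitz, $f(v_{k+1})\le Q_k(v_{k+1})-(\frac1{2\gamma}-\frac L2)\|v_{k+1}-x_k\|^2$. The function $Q_k$ differs from the proximal objective by a constant, so $Q_k(v_{k+1})\le Q_k(x)+\varepsilon_k$. Now use (7) and $f(x_{k+1})\le f(v_{k+1})$. The last claim is the case $x=x_k$. ∎

### A.2 Proof of Theorem 1

We measure $x-x'$ relative to $|x|+|x'|$. Lemma 1 shows that the resulting diagonal matrix nearly commutes with the square root of a matrix $T$ built from the design. This lets us move a smoothed sign of $x-x'$ through $T$, which bounds $\Omega(x-x')$ in terms of $X(x-x')$.

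Put

$$
p=X^Tr,\qquad d=x-x',\qquad \omega=\Omega(d),\qquad D=R-\langle p,x+x'\rangle .
$$

By (5), $0\le D\le\varepsilon+\varepsilon'$ and $D\le2R$. We may assume

$$
\|r\|\,\|Xd\|<\omega/8, \tag{12}
$$

since otherwise (8) holds. In particular $\omega>0$.

**Step 1: Change of coordinates.** Negating a column of $X$ together with the corresponding coordinates of $x$ and $x'$ preserves the hypothesis and the conclusion. So we may assume $p\ge0$. Deleting the columns on which both $x$ and $x'$ vanish preserves (5) and does not increase $N$ or $\|X\|_2$. So we may also assume that $m=|x|+|x'|$ has positive entries.

Take a polar decomposition $X\mathrm{Diag}(m)=OT$, where $T=(\mathrm{Diag}(m)X^TX\mathrm{Diag}(m))^{1/2}$ and $\|O\|_2\le1$. Put $H=T^{1/2}$, $\tau=\operatorname{tr}T$ and $z=O^Tr$. Then, for every vector $c$,

$$
\Omega(m\circ c)=\|T\mathrm{Diag}(c)\|_*,\qquad \|X(m\circ c)\|=\|Tc\|,\qquad Tz=m\circ p,\qquad \|z\|\le\|r\|. \tag{13}
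$$

We have $\langle p,m\rangle\le\Omega(m)=\tau\le R$. Since $m\circ p\ge0$,

$$
\|Hz\|^2=\langle z,m\circ p\rangle\le\|r\|\,\|m\circ p\|_1\le\|r\|\,\tau. \tag{14}
$$

Write $x=m\circ a$ and $x'=m\circ a'$, so that $|a_i|+|a'_i|=1$. Put $\nu=(\mathbf 1-a-a')/2\in[0,1]^N$ and $\zeta=\tau-\langle p,m\rangle$. Then

$$
D=(R-\tau)+\zeta+2\langle p,m\circ\nu\rangle, \tag{15}
$$

and all three terms are nonnegative.

**Step 2: The diagonal of $T$.** We claim that

$$
\sum_iT_{ii}c_i\le2\langle p,m\circ c\rangle+2\zeta\qquad\text{for all }c\in[0,1]^N. \tag{16}
$$

By (5) and (13), the linear functional $T\mathrm{Diag}(c)\mapsto\langle p,m\circ c\rangle$ has norm at most one with respect to the trace norm. By the Hahn-Banach theorem it is represented by a matrix $W$ with $\|W\|_2\le1$. Thus $m_ip_i=\langle HWe_i,He_i\rangle$, where $e_i$ are the standard basis vectors. Expanding squares gives

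$$
T_{ii}-2m_ip_i\le\|H(W-I)e_i\|^2,\qquad \|H(W-I)\|_F^2\le2\tau-2\langle p,m\rangle=2\zeta .
$$

Multiplying the first inequality by $c_i$ and summing proves (16).

**Step 3: Approximate commutation.** Put $u=a-a'$, $U=\mathrm{Diag}(u)$ and

$$
E=\|[H,U]\|_F=\Big(\sum_{i,j}H_{ij}^2(u_i-u_j)^2\Big)^{1/2}.
$$

Then $d=m\circ u$ and $|u_i|\le1$. Apply Lemma 1 to $\mathrm{Diag}(a)$ and $\mathrm{Diag}(a')$, and then use (16) and (15):

$$
\begin{aligned}
E^2&\le8\Big(R-\sum_iT_{ii}(a_i+a_i')\Big)=8\Big(R-\tau+2\sum_iT_{ii}\nu_i\Big)\\
&\le8\big(R-\tau+4\langle p,m\circ\nu\rangle+4\zeta\big)\le32D .
\end{aligned}\tag{17}
$$

We have $TU=HUH+H[H,U]$ and $HUH=\sum_iu_i(He_i)(He_i)^T$. Since $\|H\|_F=\sqrt\tau$,

$$
\omega=\|TU\|_*\le\sum_iT_{ii}|u_i|+\sqrt\tau\,E. \tag{18}
$$

**Step 4: A smoothed sign.** Define

$$
t=\frac{\omega}{4\tau},\qquad \Lambda_i=t+|u_i|,\qquad \phi_i=\frac{u_i}{\Lambda_i},
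$$

and let $\Lambda,\Phi$ be the corresponding diagonal matrices. Then $u_i\phi_i\in[0,1]$ and $|u_i|\le t+u_i\phi_i$. Apply (16) with $c=u\circ\phi$. Together with (18), (13) and $\zeta\le D$, this gives

$$
\omega\le\frac\omega4+2z^TT\Phi u+2D+\sqrt\tau E .
$$

By (12) and (13), $|z^T\Phi Tu|\le\|r\|\|Xd\|\le\omega/8$. Therefore

$$
\frac\omega2\le2z^T[T,\Phi]u+2D+\sqrt\tau E. \tag{19}
$$

To estimate the commutator, we use $|\Lambda_i-\Lambda_j|\le|u_i-u_j|$. It gives

$$
|\Lambda_i(\phi_i-\phi_j)|=|u_i-u_j+\phi_j(\Lambda_j-\Lambda_i)|\le2|u_i-u_j|,
$$

$$
\big|\Lambda_j(\Lambda_j^{-2}-\Lambda_i^{-2})u_i\big|=|\phi_i|\,|\Lambda_i-\Lambda_j|\Big(\frac1{\Lambda_i}+\frac1{\Lambda_j}\Big)\le\frac2t|u_i-u_j| .
$$

Multiplying by $|H_{ji}|$, squaring and summing, we obtain

$$
\|[H,\Phi]U\|_F\le\|[H,\Phi]\Lambda\|_F\le2E,\qquad \|\Lambda[\Lambda^{-2},H]U\|_F\le\frac{2E}t. \tag{20}
$$

**Step 5: The small coordinates.** Let $n=\min\{N,\lfloor256L^2\|r\|^2\rfloor\}$, so that $n\le256s$. Let $\chi$ be the indicator vector of $n$ coordinates with the largest values of $|d_i|$. Put $b=U\chi$ and $\tilde d=m\circ(u-b)$.

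If $n=N$, then $\tilde d=0$. Otherwise $n+1>256L^2\|r\|^2$, and by (4),

$$
\|\tilde d\|^2\le\|\tilde d\|_\infty\|d\|_1\le\frac{\|d\|_1^2}{n+1}\le\frac{L\omega^2}{n+1}.
$$

In both cases $\sqrt L\,\|r\|\|\tilde d\|\le\omega/16$. By (13) and (12),

$$
|z^T[T,\Phi](u-b)|\le\|r\|\big(\|X\Phi\tilde d\|+\|X\tilde d\|\big)\le\frac\omega8, \tag{21}
$$

$$
\|r\|\,\|Tb\|\le\|r\|\big(\|Xd\|+\|X\tilde d\|\big)\le\frac\omega4. \tag{22}
$$

**Step 6: The large coordinates.** Put $\beta=E\sqrt{n\|r\|\tau}$, and split $[T,\Phi]=H[H,\Phi]+[H,\Phi]H$. By (14) and (20),

$$
|z^TH[H,\Phi]b|\le\|Hz\|\,\|[H,\Phi]U\|_F\,\|\chi\|\le2\beta. \tag{23}
$$

For the other term, let $w=\Lambda^{-1}Hb$. Using $|u_i|/\Lambda_i^2\le1/(4t)$ and (20),

$$
\|w\|^2=(Tb)^T\Lambda^{-2}b+w^T\Lambda[\Lambda^{-2},H]U\chi\le\frac{\sqrt n\,\|Tb\|}{4t}+\frac{2E\sqrt n}{t}\|w\| .
$$

Hence $\|w\|\le\big(\sqrt n\|Tb\|/(4t)\big)^{1/2}+2E\sqrt n/t$. Substitute (22) and $4t=\omega/\tau$, and use $\sqrt n\le n$, which holds because $n$ is a nonnegative integer. This gives

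$$
\|r\|\,\|w\|\le\tfrac12\sqrt{n\|r\|\tau}+\frac{8En\|r\|\tau}{\omega}.
$$

By (20) again,

$$
|z^T[H,\Phi]Hb|=|z^T[H,\Phi]\Lambda w|\le2E\|r\|\|w\|\le\beta+\frac{16\beta^2}\omega. \tag{24}
$$

**Step 7: Conclusion.** Substituting (21), (23) and (24) into (19) gives

$$
\frac\omega4\le6\beta+\frac{32\beta^2}\omega+2D+\sqrt\tau E .
$$

If $\omega>32\beta$, then $32\beta^2/\omega\le\beta$. So in every case

$$
\omega\le32\beta+8D+4\sqrt\tau E .
$$

Now use (17), $\tau\le R$, $n\le256s$ and $D\le\sqrt{2RD}$ to get

$$
\omega\le\big(2897\sqrt{s\|r\|}+34\big)\sqrt{RD}.
$$

Since $2897^2+34^2<10^7$ and $D\le\varepsilon+\varepsilon'$, the Cauchy-Schwarz inequality gives (8). ∎

### A.3 Proof of Theorem 2

A minimizer $x^*$ exists because $f$ is coercive. Put $r=(y-Xx^*)/\lambda$, so that $X^Tr\in\partial\Omega(x^*)$. From $f^*\le f(0)\le\lambda^2\rho^2/2$ we get $\|r\|\le\rho$ and $\Omega(x^*)\le\lambda\rho^2/2$. Expanding the square gives

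$$
f(x)-f^*=\tfrac12\|X(x-x^*)\|^2+\lambda D,\qquad D=\Omega(x)-\langle X^Tr,x\rangle\ge0. \tag{25}
$$

*Part 1.* By (5), $X^Tr\in\partial_D\Omega(x)$. Apply Theorem 1 with $x'=x^*$, $\varepsilon=D$ and $\varepsilon'=0$. Here $R\le\lambda\rho^2$ and $(1+s\|r\|)\rho^2\le2\kappa$. By (25),

$$
\Omega(x-x^*)^2\le\max\{128\rho^2,\ 2\cdot10^7\kappa\}\,\big(f(x)-f^*\big)=K\big(f(x)-f^*\big).
$$

Together with (4), this proves (9). It also proves uniqueness.

*Part 2.* Let $v\in\nabla g(x)+\partial_\varepsilon h(x)$ and $G=f(x)-f^*$. By convexity and (9),

$$
G\le\langle v,x-x^*\rangle+\varepsilon\le\|v\|\sqrt{KG}+\varepsilon\le\tfrac12G+\tfrac12K\|v\|^2+\varepsilon .
$$

*Part 3.* Let $\tilde f$ be the objective with response $y'$, and let $x'$ be its minimizer. Then

$$
\big(f(x')-f(x^*)\big)+\big(\tilde f(x^*)-\tilde f(x')\big)=\langle y-y',X(x^*-x')\rangle .
$$

By (25), the left side is at least $\|X(x^*-x')\|^2$. Hence $\|X(x^*-x')\|\le\|y-y'\|$, and therefore $f(x')-f^*\le\|y-y'\|^2$. Since $\Omega(x')\le\lambda\rho^2/2$, we can apply (9) at $x'$.

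*Part 4.* Now let $\tilde f$ be the objective with design $X'$ in both terms, and let $x'$ be its minimizer. Each of $x^*,x'$ has Euclidean norm at most $\lambda\rho^2/2$, and its residual under its own design has norm at most $\lambda\rho$. Also, $\|(X-X')x\|$ and $\|(X-X')\mathrm{Diag}(x)\|_*$ are both at most $\delta\|x\|$. So at either minimizer, switching to the other design raises the objective by at most

$$
\tfrac12\lambda^2\rho^3\delta+\tfrac18\lambda^2\rho^4\delta^2+\tfrac12\lambda^2\rho^2\delta\le\tfrac98\lambda^2\rho^3\delta .
$$

Since $\tilde f(x')\le\tilde f(x^*)$, we get $f(x')-f^*\le\frac94\lambda^2\rho^3\delta$. Moreover $\Omega(x')\le(1+\delta)\lambda\rho^2/2\le\lambda\rho^2$. Apply (9) with $\sqrt2\rho$ in place of $\rho$. This multiplies $K$ by at most $2^{5/2}$, and $2^{5/2}\cdot\frac94<13$. ∎

### A.4 Proof of Theorem 3

By Lemma 2, $\lambda\Omega(x_k)\le f(x_k)\le f(x_0)+\sum_j\eta_j\le\lambda^2\rho^2/2$. So (9) holds at every iterate.

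Put $G_k=f(x_k)-f^*$. Since $g$ is convex, $Q_k(x)\le f(x)+\frac1{2\gamma}\|x-x_k\|^2$. Apply Lemma 2 with $x=x_k+t(x^*-x_k)$ and $t=\gamma/K\le1$. By convexity of $f$ and (9),

$$
G_{k+1}\le(1-t)G_k+\frac{t^2K}{2\gamma}G_k+\eta_k=\Big(1-\frac\gamma{2K}\Big)G_k+\eta_k . \qquad∎
$$

### A.5 Proof of Theorem 4

We have $\nabla g(x)=-X^T\psi(y-Xx)$, where $\psi(t)=te^{-t^2/\sigma^2}$ acts entrywise. The derivative $\psi'$ vanishes only at $\pm t_0=\pm\sigma/\sqrt2$, and $|\psi|\le\psi(t_0)$.

**Step 1: Parametrizing the critical points.** For $\xi\in\mathbb R^l$, let $\hat x(\xi)$ be the minimizer of

$$
F_\xi(x)=\tfrac12\|Xx-\xi\|^2+\Omega(x),
$$

and put $\hat r(\xi)=\xi-X\hat x(\xi)$. Both maps are locally Lipschitz by part 3 of Theorem 2.

Let $\bar x$ be critical for $f$. Put $\bar r=\psi(y-X\bar x)/\lambda$ and $\bar\xi=X\bar x+\bar r$. Criticality says that $X^T\bar r\in\partial\Omega(\bar x)$. Hence $\bar x=\hat x(\bar\xi)$ and $\bar r=\hat r(\bar\xi)$.

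Partition $\mathbb R$ into the two points $\pm t_0$ and three open intervals. Taking products partitions $\mathbb R^l$ into $5^l$ cells. On each cell $\pi$, the map $\psi$ is injective and has a locally Lipschitz inverse $\psi_\pi^{-1}$. If $y-X\bar x\in\pi$, then

$$
y=\Theta_\pi(\bar\xi,\lambda),\qquad\text{where }\ \Theta_\pi(\xi,\lambda)=X\hat x(\xi)+\psi_\pi^{-1}\big(\lambda\hat r(\xi)\big).
$$

The map $\Theta_\pi$ is defined wherever $\lambda\hat r(\xi)\in\psi(\pi)$.

**Step 2: Removing a null set.** Suppose first that $\pi$ is not open, so that its $i$-th factor is a point for some $i$. Then $\lambda=\psi(t_0)/|\hat r_i(\bar\xi)|$. Thus $(y,\lambda)$ lies in the image of a subset of $\mathbb R^l$ under a locally Lipschitz map that depends only on $X$, $\sigma$ and $\pi$. This image is null in $\mathbb R^{l+1}$.

Suppose next that $\pi$ is open. Then $(\xi,\lambda)\mapsto(\Theta_\pi(\xi,\lambda),\lambda)$ is a locally Lipschitz map from an open subset of $\mathbb R^{l+1}$ to $\mathbb R^{l+1}$. For such a map, the set of points where the derivative does not exist or is singular has a null image. This follows from Rademacher's theorem and the area formula (Evans and Gariepy 1992).

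Fix $(y,\lambda)$ outside these finitely many null sets. For every critical point $\bar x$, the cell $\pi$ is then open, and $\Theta_\pi(\cdot,\lambda)$ has an invertible derivative at $\bar\xi$. Consequently,

$$
\|\xi-\bar\xi\|=O\big(\|\Theta_\pi(\xi,\lambda)-y\|\big)\qquad\text{for }\xi\text{ near }\bar\xi. \tag{26}
$$

**Step 3: The error bound.** Let $x$ be near $\bar x$ and let $v\in\partial f(x)$. Put $r=\psi(y-Xx)/\lambda$ and $\xi=Xx+r$. Then $\xi$ is near $\bar\xi$, and $v/\lambda\in\partial F_\xi(x)$.

Apply (9) to $F_\xi$, with one value of $\rho$ that is large enough for all such $x$ and $\xi$. By convexity,

$$
\|x-\hat x(\xi)\|^2\le K\big(F_\xi(x)-F_\xi(\hat x(\xi))\big)\le\frac K\lambda\|v\|\,\|x-\hat x(\xi)\| .
$$

So $x-\hat x(\xi)$ and $\hat r(\xi)-r=X(x-\hat x(\xi))$ are both $O(\|v\|)$.

Since $\pi$ is open, $y=Xx+\psi_\pi^{-1}(\lambda r)$. Hence $\Theta_\pi(\xi,\lambda)-y=O(\|v\|)$, and (26) gives $\xi-\bar\xi=O(\|v\|)$. Therefore

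$$
x-\bar x=\big(x-\hat x(\xi)\big)+\big(\hat x(\xi)-\hat x(\bar\xi)\big)=O(\|v\|).
$$

This is the first inequality in (11). The second follows from $f(x)-f(\bar x)\le\langle v,x-\bar x\rangle+\frac L2\|x-\bar x\|^2$.

By (11), critical points are isolated. The set $\mathcal S$ is closed. It is also bounded, because $t\psi(t)\ge0$ implies

$$
\lambda\Omega(\bar x)=\langle\psi(y-X\bar x),X\bar x\rangle\le\langle\psi(y-X\bar x),y\rangle\le\psi(t_0)\|y\|_1 .
$$

So $\mathcal S$ is finite, which proves part 1.

**Step 4: Linear convergence.** Put $\delta_k=\|v_{k+1}-x_k\|$. By Lemma 2,

$$
\mu\delta_k^2\le f(x_k)-f(x_{k+1}). \tag{27}
$$

Thus $f(x_k)$ decreases to a limit $f_\infty$ and $\delta_k\to0$. The iterates are bounded because $f$ is coercive.

Let $\hat v_{k+1}$ be the exact minimizer of $Q_k$. Strong convexity of $Q_k$ gives $\|v_{k+1}-\hat v_{k+1}\|\le\sqrt{2\gamma\alpha}\,\delta_k\le\delta_k$. With the optimality condition for $\hat v_{k+1}$, this yields

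$$
\|\hat v_{k+1}-x_k\|\le2\delta_k,\qquad \operatorname{dist}\big(0,\partial f(\hat v_{k+1})\big)\le2(1/\gamma+L)\delta_k .
$$

The graph of $\partial f$ is closed, so $\operatorname{dist}(\hat v_{k+1},\mathcal S)\to0$. Applying (11) at $\hat v_{k+1}$ for large $k$, we find $\bar x_k\in\mathcal S$ with $\|x_k-\bar x_k\|=O(\delta_k)$. Since $\mathcal S$ is finite, $f(\bar x_k)=f_\infty$ for large $k$.

Lemma 2 with $x=\bar x_k$, together with (27), now gives

$$
f(x_{k+1})-f_\infty\le\Big(\frac L2+\frac1{2\gamma}\Big)\|x_k-\bar x_k\|^2\le C'\big(f(x_k)-f(x_{k+1})\big)
$$

for some $C'$ and all large $k$. So the gap $f(x_k)-f_\infty$ eventually contracts by the factor $C'/(1+C')$ at each step. By (27), $\delta_k$ decays geometrically, and hence so does $\operatorname{dist}(x_k,\mathcal S)$. For IPG we have $\|x_{k+1}-x_k\|=\delta_k$, so the iterates converge linearly to a point of $\mathcal S$. ∎

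### A.6 Proof of Theorem 5

**Step 1: The design.** Put

$$
n=\lfloor L/2\rfloor-1,\qquad b=\Big\lfloor\min\Big\{\frac{N-2}{2n},\ \frac{n\rho^2}2\Big\}\Big\rfloor .
$$

Then $n\ge L/6$ and $n,b\ge1$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,

$$
nb\ge\tfrac1{144}\min\{N,L^2\rho^2\}. \tag{28}
$$

Choose $\vartheta_0,\vartheta\in(0,\pi/2]$ such that

$$
\frac{1+\cot\vartheta_0}{\sqrt2}=\frac{b-1+b\cot\vartheta}{\sqrt{2nb}}=\frac\rho2. \tag{29}
$$

This is possible because $\rho\ge2$ and $b\le n\rho^2/2$.

Let $e_1,\dots,e_b,e'_0,\dots,e'_b$ be an orthonormal basis of $\mathbb R^{2b+1}$. Put $e_0=b^{-1/2}\sum_{j=1}^be_j$ and $y=\rho e_0$. The design has two families of columns:

- the pair $\sin\vartheta_0\,e_0\pm\cos\vartheta_0\,e'_0$;
- for each $j=1,\dots,b$, exactly $n$ copies of the pair $\sin\vartheta\,e_j\pm\cos\vartheta\,e'_j$.

There are $2nb+2\le N$ unit columns, and $\|X\|_2^2\le2n+2\le L$.

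**Step 2: The minimizer.** Let $x(A,B)$ have the entry $A/(2\sin\vartheta_0)$ on each column of the first family, and the entry $B/(2n\sqrt b\sin\vartheta)$ on each column of the second. For $x=x(A,B)$ we have $Xx=(A+B)e_0$ and

$$
X\mathrm{Diag}(x)^2X^T=\frac{A^2}2\Big(e_0e_0^T+\cot^2\!\vartheta_0\;e_0'e_0'^T\Big)+\frac{B^2}{2nb}\sum_{j=1}^b\Big(e_je_j^T+\cot^2\!\vartheta\;e_j'e_j'^T\Big).
$$

Taking the trace of the square root and using (29), we get

$$
f(x(A,B))=\tfrac12(A+B-\rho)^2+\frac\rho2\big(|A|+|B|\big)+\frac1{\sqrt2}\Big(\sqrt{A^2+\frac{B^2}{nb}}-|A|\Big). \tag{30}
$$

If $Q$ is orthogonal, $Qy=y$ and $QX=X\Pi$ for a permutation matrix $\Pi$, then $f(\Pi x)=f(x)$. Such symmetries arise from exchanging identical columns, negating some $e'_j$, and permuting the indices $1,\dots,b$. They act transitively on each family. The minimizer is unique by Theorem 2, so it has the form $x(A,B)$.

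The first two terms of (30) sum to at least $3\rho^2/8$, and the last term is nonnegative. The value $3\rho^2/8$ is attained at $(A,B)=(\rho/2,0)$. Thus $x^*=x(\rho/2,0)$.

**Step 3: Proof of part 1.** Take $x_0=x(\rho/2-B,B)$ with $0<B\le\rho/4$. By (30),

$$
f(x_0)-f^*\le\frac{B^2}{2\sqrt2\,nb\,(\rho/2-B)}\le\frac{\sqrt2\,B^2}{nb\rho}.
$$

In particular $f(x_0)\le\rho^2/2=f(0)$. The two coordinates of the first family give

$$
\|x_0-x^*\|^2\ge\frac{B^2}2(1+\cot^2\vartheta_0)\ge\frac{B^2}4(1+\cot\vartheta_0)^2=\frac{B^2\rho^2}8 .
$$

Hence $\|x_0-x^*\|^2\ge\frac{nb\rho^3}{12}\big(f(x_0)-f^*\big)$, and part 1 follows from (28).

**Step 4: Proof of part 2.** Put $G_k=f(x_k)-f^*$. Lemma 2 gives $\mu\|x_{k+1}-x_k\|^2\le G_k-G_{k+1}$, and Theorem 3 gives $x_k\to x^*$. Summation by parts and $G_k\le q^kG_0$ show that

$$
\sum_{k\ge0}q^{-k/2}(G_k-G_{k+1})=G_0+(1-\sqrt q)\sum_{k\ge1}q^{-k/2}G_k\le(1+\sqrt q)\,G_0 .
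$$

By the Cauchy-Schwarz inequality,

$$
\|x_0-x^*\|^2\le\sum_{k\ge0}q^{k/2}\cdot\sum_{k\ge0}q^{-k/2}\|x_{k+1}-x_k\|^2\le\frac{(1+\sqrt q)\,G_0}{\mu(1-\sqrt q)}\le\frac{4G_0}{\mu(1-q)} .
$$

Since $G_0>0$, comparison with part 1 gives $1-q\le8000/(\mu\kappa)$. ∎
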